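\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\He}{\mathrm{He}}
\title{\bf Optimal Designs for Second- and Higher-Order Interactions in Choice Sets of Three or More Alternatives with Binary Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give $D$-optimal approximate designs in closed form for choice sets of $m\ge3$ alternatives with $K$ binary attributes, under the indifference assumption. Second-order interactions are covered for $K\ge8$ and $m\le 2K-6$, provided that a certain partial Hadamard matrix exists, as it always does for $m\le664$. Interactions of up to $t\ge4$ attributes are covered for $K\ge c_tm^2$, where $c_t$ depends on $t$ only. In both cases we identify all choice sets that can occur in an optimal design.
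\end{abstract}

\section{Introduction}
In a choice experiment a respondent is shown $m$ alternatives at a time, each described by $K$ attributes. When interactions are to be estimated, most of the design theory concerns pairs. Up to symmetry a pair is determined by its comparison depth, the number of attributes in which its members differ. Larger choice sets are common in practice. They are harder to treat because the depths of the pairs inside one set constrain each other.

For pairs, first-order (two-factor) interactions were treated by \citet{berkum} and \citet{grasshoff}. Second-order (three-factor) interactions of binary attributes were studied by \citet{street} and \citet{ns}. The main theorem of the latter paper (Theorem~5 of the arXiv version) states that a $D$-optimal design needs at most three depths $K$, $d^*$ and $d^*+1$. \citet{nyarko19} allowed more levels, and \citet{nyarko21} obtained a bound of four depths for third-order interactions. For general $m$ the closest work known to us is that of \citet{burgess}, which covers main effects and first-order interactions.

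Here the theorem of Nyarko and Schwabe is extended from pairs to larger choice sets, and for these the bound on the support is replaced by an explicit solution. For second-order interactions we need $K\ge8$, $3\le m\le2K-6$ and the existence of a partial Hadamard matrix. Up to an additive constant this is the whole range $m<2K$ in which, by the bound of \citet{rao}, a choice set cannot be an orthogonal array of strength three. Three depths still suffice, except that exactly four are needed when $K\equiv2\pmod4$ and $m\ge5$. For interactions of up to $t\ge4$ attributes we solve the problem for $m\ge3$ and $K\ge c_tm^2$. At most five depths then occur, whatever $t$ and $m$ are.

The proofs use several established ideas. These are the foldover of \citet{box}, the generalized wordlength pattern \citep{tang,xu}, and the polynomial bounds of \citet{delsarte} in their form for energies of codes \citep{cohn}. The division into residues of $K$ modulo four is familiar from weighing designs \citep{ehlich}.

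Section~2 describes the setting and Section~3 the interactions model. Section~4 contains the optimal designs, which are discussed in Section~5. The two theorems are proved in the Appendix.

\section{General setting}
A choice set $C=\{\bx_1,\dots,\bx_m\}$ consists of $m$ distinct alternatives. In the $n$th presentation the utility of $\bx_a$ is
\[
Y_{na}=\mu_n+\bff(\bx_a)^\top\boldsymbol\beta+\varepsilon_{na},
\]
with a block effect $\mu_n$, a vector $\bff$ of $p$ regression functions, and uncorrelated errors of equal variance. After elimination of $\mu_n$ the information per alternative is
\begin{equation}\label{info}
\bM(C)=\frac1m\sum_{\bx\in C}\bff(\bx)\bff(\bx)^\top-\bar\bff\,\bar\bff^\top,
\qquad \bar\bff=\frac1m\sum_{\bx\in C}\bff(\bx).
\end{equation}
This is also the information in the multinomial logit model under the indifference assumption $\boldsymbol\beta=\mathbf0$. For $m=2$ it is one quarter of the usual paired comparison information.

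An approximate design $\xi$ is a probability measure on the choice sets of size $m$. It is $D$-optimal if it maximizes the determinant of $\bM(\xi)=\sum_C\xi(C)\bM(C)$. We use the equivalence theorem of \citet{kw} in its multiresponse form \citep{fedorov}: a nonsingular design $\xi$ is $D$-optimal if and only if
\[
v(C,\xi)=\operatorname{tr}\bigl(\bM(\xi)^{-1}\bM(C)\bigr)\le p\quad\text{for all }C .
\]
All $D$-optimal designs have the same information matrix and are supported on choice sets for which equality holds.

\section{Model with interactions}
Under effect-coding an alternative is a vector $\bx\in\{-1,1\}^K$. The model contains the interactions of up to $t$ attributes, where $3\le t\le K$. Thus $\bff$ has the entries $x_A=\prod_{k\in A}x_k$ for $1\le|A|\le t$, and $p=\sum_{r=1}^tp_r$ with $p_r=\binom Kr$. The second-order interactions model is the case $t=3$. Sums over $r$ extend over $1\le r\le t$, subject to any stated parity.

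Two alternatives of comparison depth $d=d(\bx,\by)$ have inner product $s=\langle\bx,\by\rangle=K-2d$. The Krawtchouk polynomial $P_r(s)=P_r(s;K)$ is the coefficient of $z^r$ in $(1-z)^d(1+z)^{K-d}$, regarded as a polynomial in $s$. It is even or odd according to the parity of $r$, and it satisfies $P_r(K)=p_r$ and
\begin{equation}\label{rec}
(r+1)P_{r+1}(s)=sP_r(s)-(K-r+1)P_{r-1}(s).
\end{equation}
In particular $P_0=1$, $P_1=s$, $2P_2=s^2-K$ and $6P_3=s^3-(3K-2)s$. For a choice set $C$ put
\begin{equation}\label{B}
B_r(C)=\sum_{|A|=r}\Bigl(\sum_{\bx\in C}x_A\Bigr)^2=\sum_{\bx,\by\in C}P_r(\langle\bx,\by\rangle).
\end{equation}
Sums over pairs always refer to ordered pairs.

Let $\delta=0$ for even $m$ and $\delta=1$ for odd $m$. We call $C$ a \emph{foldover set} if it consists of $\lfloor m/2\rfloor$ complementary pairs $\{\bx,-\bx\}$ and $\delta$ further alternatives. A sum of an odd number of signs is not zero, so
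\begin{equation}\label{parity}
B_r(C)\ge\delta p_r .
\end{equation}
Equality holds if $r$ is odd and $C$ is a foldover set.

\section{Optimal designs}
Let $\mathcal G$ be the group generated by the permutations of the attributes, the switches of levels and, if $t$ is even, the map $\bx\mapsto(x_1,x_1x_2,\dots,x_1x_K)$. Denote by $\bar\xi_C$ the uniform design on the orbit of $C$ under $\mathcal G$. Put
\[
N=K\ \text{ for odd }t,\qquad N=K+1\ \text{ for even }t .
\]

\begin{lemma}\label{l1}
The matrix $\bM(\bar\xi_C)$ is diagonal, and its entry $h_r$ for $x_A$ depends only on $r=|A|$. For odd $t$ and all $r$, and for even $t$ and even $r$,
\[
h_r=1-\frac1{m^2\binom Nr}\sum_{\bx,\by\in C}P_r\bigl(N-2d(\bx,\by);N\bigr).
\]
For even $t$ and even $r$ we have $h_{r-1}=h_r$.
\end{lemma}
\begin{proof}
The group permutes the regression functions up to sign. Averaging \eqref{info} over the switches of levels removes the off-diagonal entries, and the diagonal entries are averaged over orbits. For odd $t$ the orbits are the families $|A|=r$, and \eqref{B} applies. For even $t$ the additional generator exchanges $x_A$ and $x_{A\cup\{1\}}$ whenever $1\notin A$ and $|A|$ is odd, and it fixes all other functions. The orbits are then the families $|A|\in\{r-1,r\}$ with $r$ even. It remains to use
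\begin{equation}\label{pascal}
P_{r-1}(K-2d;K)+P_r(K-2d;K)=P_r(K+1-2d;K+1),
\end{equation}
which follows on multiplying the generating function by $1+z$.
\end{proof}

\begin{lemma}\label{l2}
Suppose that $\bar\xi_{C^*}$ has positive entries $h_r$, and put
\[
E(C)=\sum_r B_r(C)/h_r .
\]
Then $\bar\xi_{C^*}$ is $D$-optimal if and only if $C^*$ minimizes $E$. In that case every $D$-optimal design is supported on minimizers of $E$.
\end{lemma}
\begin{proof}
We have $v(C,\bar\xi_{C^*})=\sum_rp_r/h_r-E(C)/m^2$, and this equals $p$ at $C=C^*$ by Lemma~\ref{l1}. Now apply the equivalence theorem.
\end{proof}

The optimal choice sets are described by the integer-valued function
\[
Q(d)=\sum_{r\text{ even}}P_r(N-2d;N),\qquad d=0,1,\dots,\lfloor N/2\rfloor .
\]
Let $d_0$ be its largest minimizer. For odd $N$ put $d_1=d_0$. For even $N$ let $d_1$ be the largest minimizer of $Q$ among the even values of $d$. Thus $d_1\ne d_0$ exactly when $N$ is even and $d_0$ is odd.

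A pair $(\bx,\by)$ of distinct alternatives is called \emph{free} unless $t$ is odd and $\by=-\bx$. The \emph{reduced depth} of a pair of depth $d$ is $\min(d,N-d)$. The two \emph{classes} of $C$ consist of the alternatives with an even and with an odd number of negative entries. Put $(m_1,m_2)=(m/2+1,m/2-1)$ if $t$ is odd and $m\equiv2\pmod4$, and $(m_1,m_2)=(\lceil m/2\rceil,\lfloor m/2\rfloor)$ otherwise.

\begin{definition}
A choice set is \emph{standard} if it has the following properties.
\begin{itemize}
\item[(i)] If $t$ is odd, it is a foldover set.
\item[(ii)] If $d_1=d_0$, every free pair has reduced depth $d_0$.
\item[(iii)] If $d_1\ne d_0$, its classes have sizes $m_1$ and $m_2$. Free pairs have reduced depth $d_1$ within a class and $d_0$ between the classes.
\end{itemize}
\end{definition}

A standard set has $W=m^2-2m+\delta$ free pairs for odd $t$, and $W=m^2-m$ for even $t$. Put $\theta=2m_1m_2/W$. By Lemma~\ref{l1} all standard sets give the same information, which for even $r$ is
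\begin{equation}\label{h}
h_r=\frac W{m^2}(1-\nu_r),\qquad
\nu_r=\frac{\theta P_r(N-2d_0;N)+(1-\theta)P_r(N-2d_1;N)}{\binom Nr}.
\end{equation}
For odd $r$ it is $h_r=1-\delta/m^2$ if $t$ is odd, and $h_r=h_{r+1}$ if $t$ is even.

We begin with second-order interactions. Here $d_0=\lfloor K/2\rfloor$, and $d_1=d_0$ except that $d_1=d_0-1$ for $K\equiv2\pmod 4$. A \emph{partial Hadamard matrix} is a matrix of signs with mutually orthogonal rows.

\begin{table}[ht]
\caption{Constants of Theorem~\ref{t1} and depths in a standard set ($t=3$)}\label{tab}
\centering
\begin{tabular}{c|cccl}
$K\bmod4$&$K'$&$m_{\max}$&$\sigma$&comparison depths\\\hline
0&$K$&$2K$&$0$&$K,\ K/2$\\
1&$K-1$&$2K-4$&$1$&$K,\ (K\pm1)/2$\\
2&$K-2$&$2K-6$&$4(1-\theta)$&$K,\ K/2$, and $K/2\pm1$ if $m\ge5$\\
3&$K+1$&$2K-4$&$1$&$K,\ (K\pm1)/2$
\end{tabular}
\end{table}

\begin{theorem}\label{t1}
Let $t=3$, $K\ge8$ and $3\le m\le m_{\max}$, with the notation of Table~\ref{tab}. Suppose that a partial Hadamard matrix of size $\lceil m/2\rceil\times K'$ exists. Then standard sets exist, $\bar\xi_{C^*}$ is $D$-optimal for every standard set $C^*$, and every $D$-optimal design is supported on standard sets. The optimal information matrix is diagonal with
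\[
h_1=h_3=1-\frac\delta{m^2},\qquad
h_2=\frac{m^2-2m+\delta}{m^2}\cdot\frac{K^2-\sigma}{K(K-1)} .
\]
\end{theorem}

Since $\lceil m/2\rceil\le K'$, the Hadamard conjecture would supply the required matrix in all cases. Two known results give it unconditionally in a wide range. First, Hadamard matrices exist for all multiples of four up to $664$ \citep{kharaghani}. Second, \citet{graham}, who removed a hypothesis from \citet{launey}, proved the following.
\begin{itemize}
\item[(H)] As $n\to\infty$ through the multiples of four, there are partial Hadamard matrices with $n$ columns and at least $(1/2-o(1))n$ rows.
\end{itemize}

\begin{corollary}
Let $t=3$, $K\ge8$ and $3\le m\le m_{\max}$. The conclusions of Theorem~\ref{t1} hold if $K\le666$, or if $m\le664$, or if $m\le(1-\epsilon)K$ for a fixed $\epsilon>0$ and $K$ is sufficiently large.
\end{corollary}
\begin{proof}
The first and the last case follow from the two results just quoted. In the second we may assume $K'>664$. Write $K'$ as a sum of multiples of four between $332$ and $660$, and juxtapose $\lceil m/2\rceil\le332$ rows of Hadamard matrices of these orders.
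\end{proof}

\begin{example}
For even $K\ge8$ take $\bx$ and $\by$ of depth $K/2$. The orbit of $\{\bx,-\bx,\by\}$ is $D$-optimal for triples, and the orbit of $\{\bx,-\bx,\by,-\by\}$ is $D$-optimal for quadruples.
\end{example}

Neither restriction on $K$ and $m$ can be dropped. Put $\rho=h_2/h_1$. Up to a positive factor and an additive constant, $E$ is the sum of $3s^2+\rho(s^3-(3K-8)s)$ over the inner products $s$ of the unordered pairs. For $K=7$ and $m=3$ we have $\rho=4/7$. This sum is then $9$ for a standard set but $15/7$ for a triple with depths $3,3,4$, so the standard set is not optimal.

Next let $K\equiv1\pmod4$ and $m=2K-2$. Fold over a Hadamard matrix of order $K-1$ and append a constant column. This gives $(B_1,B_2,B_3)=(m^2,0,0)$, whereas a standard set gives $(0,m^2,0)$. As $\rho<1$, the standard set is again not optimal.

The same description holds for every higher order once $K$ is large enough.

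\begin{theorem}\label{t2}
For every $t\ge4$ there is a constant $c_t$ such that the following holds for all $m\ge3$ and $K\ge c_tm^2$. Standard sets exist, $\bar\xi_{C^*}$ is $D$-optimal for every standard set $C^*$, and every $D$-optimal design is supported on standard sets. Moreover $|d_1-d_0|\le1$. In particular, only the depths $d_0$, $d_1$, $N-d_0$, $N-d_1$ and, for odd $t$, the depth $K$ occur.
\end{theorem}

The proof also shows that $N-2d_0\sim\zeta\sqrt K$. Here $\zeta$ is the largest zero of the probabilists' Hermite polynomial $\He_{t'-1}$, and $t'=2\lfloor t/2\rfloor$. For $t=4$ and $t=5$ we have $24Q=s^4-(6N-20)s^2+\text{const}$ with $s=N-2d$, which gives
\[
d_0=\Bigl\lfloor\tfrac12\bigl(N+1-\sqrt{3N-11}\,\bigr)\Bigr\rfloor .
\]
For $t=4$ and $5\le K\le12$, the values $d_0$ and $K+1-d_0$ are the depths that \citet{nyarko21} found numerically for pairs.

\section{Discussion}
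For pairs, the optimal second-order designs of \citet{ns} mix complementary pairs with pairs that differ in about half of the attributes. Under the conditions of Theorem~\ref{t1} both kinds of comparison fit into one choice set, and a single orbit is optimal. The complementary pairs matter. If $m$ is fixed and all depths are $K/2+O(1)$, as suits first-order interactions, then $h_r\to1-1/m$ as $K\to\infty$. For triples and quadruples the $D$-efficiency of such a design tends to $3/4$.

In Theorem~\ref{t2} a restriction $m=O(\sqrt K)$ is unavoidable whenever $N$ and $d_0$ are odd. A standard set then yields at least $m/2$ vectors in $\{-1,1\}^N$ with inner products $\pm(N-2d_0)$. Change their signs so that each has an even number of negative entries. All inner products then equal $-(N-2d_0)$, so there are at most $1+N/(N-2d_0)$ such vectors.

We have not computed the constants $c_t$. For $t=3$ the cases $K\le7$ and $m>m_{\max}$ are not settled here, and neither partial profiles nor attributes with more than two levels are considered.

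\section*{APPENDIX}
By Lemma~\ref{l2} we have to show that a standard set $C^*$ exists, and that the standard sets are exactly the minimizers of the associated function $E$. The next two lemmas assume that $C^*$ exists. Put
\[
F(s)=c+\sum_{r\text{ even}}P_r(s;N)/h_r ,
\]
where the constant $c$ may be chosen freely.

\begin{lemma}\label{l3}
Suppose that $d_0$ is the only minimizer of $F(N-2d)$ for $0\le d\le N/2$ and, if $N$ is even, that $d_1$ is the only minimizer among the even values of $d$. Then the standard sets are exactly the minimizers of $E$ among all choice sets if $t$ is even, and among all foldover sets if $t$ is odd.
\end{lemma}
\begin{proof}
Each of the sets in question has $W$ free pairs. By \eqref{B}, \eqref{pascal} and the equality case of \eqref{parity}, $E$ differs by a constant from the sum of $F(N-2d)$ over these pairs. As $F$ is even, $d$ may be replaced by the reduced depth. This settles the case $d_1=d_0$.

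Otherwise $N$ is even and $d_0$ is odd. Reduced depths are then even within a class and odd between the classes. If the class sizes are $n_1$ and $n_2$, the sum is at least
\[
WF(N-2d_1)-2n_1n_2\bigl(F(N-2d_1)-F(N-2d_0)\bigr),
\]
with equality exactly for the depths in (iii). The difference in brackets is positive. For odd $t$, complementary alternatives lie in the same class, so $n_1$ and $n_2$ are even if $m$ is even. Hence in all cases $n_1n_2$ is largest exactly for the sizes $m_1,m_2$.
\end{proof}

\begin{lemma}\label{l4}
Let $t$ be odd, $\psi=\sum_{r\text{ odd}}\lambda_rP_r$ and $R=\psi(K)-F(K)$. For a choice set $C$ put $U=\{\bx\in C:-\bx\notin C\}$ and $u=|U|$. Then, with $s$ denoting the inner product of a pair,
\begin{align*}
E(C)-E(C^*)={}&(u-\delta)R+\sum_{\bx\ne\by\in U}\psi(s)+\sum_{\text{free in }C}F(s)-\sum_{\text{free in }C^*}F(s)\\
&+\sum_{r\text{ odd}}\bigl(h_r^{-1}-\lambda_r\bigr)\bigl(B_r(C)-\delta p_r\bigr).
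\end{align*}
The terms of the last sum are nonnegative if $\lambda_r\le1/h_r$ for all odd $r$.
\end{lemma}
\begin{proof}
There are $2m-u$ pairs with $\by=\pm\bx$ in $C$ and $2m-\delta$ in $C^*$. Each contributes $F(K)$ to the sum of $F$ over all pairs. For odd $r$ complementary alternatives cancel in \eqref{B}, so $B_r(C)=up_r+\sum_{\bx\ne\by\in U}P_r(s)$, while $B_r(C^*)=\delta p_r$. This gives the identity. The last assertion is \eqref{parity}.
\end{proof}

Note that $u\equiv m\pmod 2$, and that $u-\delta\ge2$ unless $C$ is a foldover set.

\begin{proof}[Proof of Theorem~\ref{t1}]
Put $\ell=\lceil m/2\rceil$, and let $e\in\{0,1,2\}$ be the distance from $K$ to the nearest multiple of four.

\emph{Step 1: existence.} Start from the $\ell\times K'$ partial Hadamard matrix. If $e=1$, add or delete one column, so that distinct rows have inner product $\pm1$. If $e=2$, append $(1,1)$ to $\lceil m_1/2\rceil$ rows and $(1,-1)$ to the other $\lceil m_2/2\rceil$ rows. The inner products are then $2$ within these groups and $0$ between them. Take all rows and their negatives. For odd $m$ omit one vector, chosen for $e=2$ from the group with odd $m_i$. The result is a standard set.

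The mean of $s^2$ over its free pairs is $\sigma$, so \eqref{h} gives the stated information. Put
\[
\rho=\frac{h_2}{h_1}=\Bigl(1-\frac1\ell\Bigr)\frac{K^2-\sigma}{K(K-1)} .
\]
Since $\theta\ge1/2$, we have $\sigma\le2$. Together with $2\le\ell\le K$ this gives
\begin{equation}\label{rho}
\frac12<\Bigl(1-\frac1\ell\Bigr)\frac{K+3}{K+2}\le\rho\le1 .
\end{equation}

\emph{Step 2: reduction.} Multiply $E$, $F$, $\psi$ and $R$ by $6h_2$, keeping the same symbols. We may take $F(s)=3(s^2-e^2)$, and Lemma~\ref{l3} applies. It remains to prove that $\Delta=E(C)-E(C^*)$ is positive when $u-\delta\ge2$. In Lemma~\ref{l4} we may use any
\[
\psi(s)=\lambda\bigl(s^3-(3K-2)s\bigr)+\lambda's\qquad\text{with }\lambda\le\rho,\ \lambda'\le6\rho .
\]
Let $F_+(s)=F(s)+12$ if $e=2$ and $4\mid s$, and $F_+(s)=F(s)$ otherwise. Then $F_+$ is nonnegative at all possible inner products and vanishes on the free pairs of $C^*$. Put $\chi=F_++\psi$, so that $R=-\chi(-K)$.

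For $e=2$ the pairs with $4\mid s$ are the $2n_1n_2$ pairs between the classes of $C$. Writing the identity of Lemma~\ref{l4} in terms of $F_+$ therefore produces the extra term $24(m_1m_2-n_1n_2)$. This term is at least $-24$. It is negative only if $n_1$ and $n_2$ are odd, and then $U$ meets both classes. Hence
\begin{equation}\label{Delta}
\Delta\ge(u-\delta)R+\sum_{\bx\ne\by\in U}\chi(s)-24\iota+(6\rho-\lambda')\bigl(B_1(C)-\delta K\bigr),
\end{equation}
where $\iota=1$ if $e=2$ and $U$ meets both classes, and $\iota=0$ otherwise.

\emph{Step 3: the case $e=0$.} Take $\lambda=3/(K-2)\le1/2$ and $\lambda'=3<6\rho$. Then $\chi(s)=\lambda s(s-2)(s+K)$, which is nonnegative for even $s\ge-K$, and $R=0$. If the sum in \eqref{Delta} is zero, all inner products of distinct members of $U$ are $0$ or $2$. In that case $B_1(C)\ge uK>\delta K$. Thus $\Delta>0$.

\emph{Step 4: sufficient conditions for $e\ge1$.} From now on $\lambda'=6\rho$. Suppose that $\lambda\le\rho$ and $G,L\ge0$ can be chosen so that the following conditions hold for $-K<s<K$.
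\begin{itemize}
\item[(A)] $R>(2\ell-1)G$. Moreover $\chi(s)\ge-G$ for odd $s$ if $e=1$, and for $s\equiv2\pmod4$ if $e=2$.
\item[(B)] If $e=2$, then $\chi(2-K)\ge-L$ and $\chi(s)\ge0$ for all other $s\equiv0\pmod4$. Moreover $\chi(K-4)+G\ge L$ and $R\ge2L+24$.
\end{itemize}
For $e=1$ put $u_1=u$. For $e=2$ let $U_1,U_2$ be the classes of $U$, with sizes $u_1\ge u_2$. We claim that
\begin{equation}\label{claim}
\Delta\ge(u_1-\delta)R-(u_1-1)uG .
\end{equation}
For $e=1$ this is immediate from \eqref{Delta}.

For $e=2$ join two members of $U$ by an edge if their depth is $K-1$. The graph is bipartite with parts $U_1$ and $U_2$. Let $w$ be the number of unordered pairs of depth two in $U$. Two vertices with a common neighbour have depth two, and they have at most two common neighbours. In particular, the pairs in $U_1$ with two common neighbours correspond injectively to pairs of depth two in $U_2$. The degrees $a_\by$ therefore satisfy $\sum_{\by\in U_2}\binom{a_\by}2\le w$. Since $a\le1+\binom a2$, there are at most $u_2+w$ edges. By (A) and (B),
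\begin{align*}
\sum_{\bx\ne\by\in U}\chi(s)&\ge-G\sum_{i=1}^2u_i(u_i-1)+2w\bigl(\chi(K-4)+G\bigr)-2L(u_2+w)\\
&\ge-(u_1-1)uG-2Lu_2 .
\end{align*}
As $2Lu_2+24\iota\le Ru_2$, the claim \eqref{claim} follows.

If $\delta=1$, then $u\le2\ell-1$ and $u_1\ge2$. If $\delta=0$, then $(u_1-1)u\le u_1(u-1)\le u_1(2\ell-1)$. In both cases
\[
\Delta\ge(u_1-\delta)\bigl(R-(2\ell-1)G\bigr)>0 .
\]

\emph{Step 5: the choice of $\lambda$.} The case $K=10$, and the case $K=9$ with $\ell\le3$, are left to Step~6. In all other cases put
\[
\lambda=\frac{3(K-3e)-6\rho}{(K-2e)(K-3e)-3(K-e)}>0 .
\]
We first check that
\begin{equation}\label{lam}
\lambda\le\rho,\qquad\lambda(K-4-e)\le5 .
\end{equation}
For $K=9$ we have $\rho\ge5/6$ and $\lambda=1-\rho/3$, so both inequalities hold. Otherwise it suffices to check them at $\rho=1/2$. For $e=1$ they become $K^2-14K+33\ge0$ and $2K^2-13K-15\ge0$, which hold for $K\ge11$. For $e=2$ they become $K^2-19K+72\ge0$ and $K^2-13K+12\ge0$, which hold for $K\ge14$.

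Define
\[
\gamma=3\lambda(K-e)-6\rho,\quad\tau=\lambda(K-2e)-3,\quad\eta=6(1-\rho),\quad G=e\gamma .
\]
The choice of $\lambda$ and these definitions give
\begin{equation}\label{gamma}
\gamma=\tau(K-3e)=\lambda(K+e)+2\tau+\eta .
\end{equation}
Since $K-3e>2$, it follows that $\tau>0$, and then that $\gamma-\eta>3$. By \eqref{lam} we also have $\gamma\le12+12\lambda\le24$.

Because $e^2+2=3e$, we can write $\psi(s)=\lambda s(s^2-e^2)-\gamma s$. For the values of $s$ in (A), and for $s=-K$, this gives
\[
\chi(s)+G=(s-e)q(s),\qquad q(s)=(s+e)(3+\lambda s)-\gamma .
\]
The quadratic $q$ is convex, with $q(2e-K)=0$ and $q(-e)<0$. Thus $q\le0$ on $[2e-K,-e]$. For $s\ge3$ we have $q(s)\ge12+12\lambda-\gamma\ge0$. Every value of $s$ in (A) other than $s=e$ lies in one of these two ranges, so $\chi(s)\ge-G$.

Taking $s=-K$ and using \eqref{gamma}, we find
\[
R-G=2e(K+e)\bigl(\tau+\lambda(K-e)\bigr)=2e\bigl((K-e-1)\gamma-(K-e)\eta\bigr).
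\]
Put $j=K-e-\ell$. The bound $m\le m_{\max}$ means that $j\ge1$. By \eqref{rho}, $\ell\eta\le6(j+e+3)/(K+2)\le3j$. Therefore
\[
R-(2\ell-1)G=2e\bigl(j(\gamma-\eta)-\ell\eta\bigr)>0,
\]
which completes (A).

Now let $e=2$ and $4\mid s$. Then $\chi(s)=s\tilde q(s)$ with $\tilde q(s)=3s+\lambda(s^2-4)-\gamma$. For $s\ge4$ we have $\tilde q(s)\ge12+12\lambda-\gamma\ge0$. For $6-K\le s\le0$ we have $\tilde q(s)\le q(s-2)\le0$. So $\chi(s)\ge0$ in both ranges. Put
\[
L=-\chi(2-K)=6(K-2)(1+\tau).
\]
Since $K\ge14$, we have $\tau=\gamma/(K-6)\le3$, and so
\[
\chi(K-4)+G=(K-6)\bigl(6(K-2)+4\tau\bigr)\ge L .
\]
Finally,
\[
R=\tau(6K-4)+4\lambda(K^2-4)\ge\tau(6K-4)+4(\tau+3)(K+4).
\]
Hence $R-2L-24\ge48-\tau(2K-36)\ge48-2\gamma\ge0$, which completes (B).

\emph{Step 6: the remaining cases.} Take $\lambda=\rho$. For $K=9$ and $\ell\le3$ we have $\rho\in\{5/9,20/27\}$. At $s=-7,-5,-3,-1,1,3$ the values of $\chi$ are
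\[
144-210\rho,\quad72-30\rho,\quad24+30\rho,\quad18\rho,\quad-18\rho,\quad24-30\rho,
\]
and $\chi>0$ for $s\ge5$. With $G=18\rho$ all of these are at least $-G$, and $R=558\rho-240>5G$. So (A) holds.

For $K=10$ we have $\chi(0)=0$ and
\begin{align*}
\chi(\pm2)&=\mp36\rho,&\chi(\pm4)&=48\mp24\rho,\\
\chi(\pm6)&=96\pm84\rho,&\chi(\pm8)&=192\pm336\rho,
\end{align*}
while $R=780\rho-288$. Take $G=36\rho$ and $L=\max(0,336\rho-192)$. Condition (B) and the bound on $\chi$ in (A) follow from $1/2<\rho\le1$. The remaining inequality in (A) reads $2\ell-1+8/\rho<65/3$. By \eqref{rho} its left side is at most $2\ell-1+96\ell/(13(\ell-1))$. This function is convex on $2\le\ell\le7$, and its end values $231/13$ and $281/13$ are below $65/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Fix $t$, and recall that $t'=2\lfloor t/2\rfloor\ge4$. Limits are taken as $K\to\infty$, and implied constants depend on $t$ only. The estimates are uniform in $m$, which enters \eqref{h} only through $\theta\in[0,1]$ and $W/m^2\in[4/9,1]$. A large $c_t$ forces $K$ to be large.

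\emph{Step 1: the depths.} Put $z=(N-2d)/\sqrt N$. By \eqref{rec},
\begin{equation}\label{herm}
r!\,N^{-r/2}P_r(z\sqrt N;N)\to\He_r(z)
\end{equation}
coefficientwise. Thus $t'!\,N^{-t'/2}Q$, as a polynomial in $z$, tends to $H=\He_{t'}$.

We locate the minimum of $H$ by Sonin's argument \citep[Section~7.31]{szego}. From $H''=zH'-t'H$ we get $(H^2+H'^2/t')'=2zH'^2/t'$. Hence $|H|$ increases strictly along the nonnegative critical points of $H$. The largest of them is $\zeta$, where $H<0$ and $H''>0$. So $\zeta$ is the only minimizer of $H$ on $[0,\infty)$.

The spacing of the admissible values of $z$ tends to zero. It follows that all minimizers of $Q$, over all $d$ or over the even $d$, have $z\to\zeta$. On a fixed neighbourhood of $\zeta$ the polynomial $Q$ is eventually strictly convex, and so $|d_1-d_0|\le1$.

\emph{Step 2: existence.} Let $b=m$ for even $t$ and $b=\lceil m/2\rceil$ for odd $t$. We construct a $b\times N$ matrix of signs. Write $Z(n)$ for a $b\times n$ partial Hadamard matrix, whose rows have mutual Hamming distance $n/2$. By (H) it exists for all multiples $n\ge N/2$ of four. Every $n$ used below is such a number if $c_t$ is large. Let $S$ be a Sylvester Hadamard matrix of order $a$, where $2b\le a<4b$. Matrices with fewer than $N$ columns are filled up with constant columns.

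If $d_0$ is even, take $Z(2d_0)$.

If $d_0$ and $N$ are odd, put $s_0=N-2d_0=O(\sqrt K)$. Take $b$ rows of $S$ and delete the constant column. Juxtapose $s_0$ copies of this matrix and $Z(2(N-d_0)-as_0)$. This gives $N$ columns, and all inner products of distinct rows equal $-s_0$.

If $d_0$ is odd and $N$ is even, split the rows into two groups, of sizes $m_i$ for even $t$ and $\lceil m_i/2\rceil$ for odd $t$. If $d_1=d_0-1$, take $Z(2d_1)$ and add a column that separates the groups. If $d_1=d_0+1$, choose $b$ rows of $S$ so that a fixed nonconstant column separates the groups, delete that column, and append $Z(2d_1-a)$. In both cases the distances are $d_1$ within the groups and $d_0$ between them.

For odd $t$ fold the rows over as in Step~1 of the previous proof. For even $t$ multiply each row by its last entry and delete the last column. The result is a standard set.

\emph{Step 3: the even part.} Take $c=0$ in $F$. By \eqref{h},
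\[
\frac W{m^2}F(N-2d)=Q(d)+T(d),\qquad T(d)=\sum_{r\text{ even}}\frac{\nu_r}{1-\nu_r}P_r(N-2d;N).
\]
By Step~1 and \eqref{herm}, $N^{r/2}\nu_r\to\He_r(\zeta)$. So $T$, as a polynomial in $z$, tends coefficientwise to $\sum_{r\text{ even}}\He_r(\zeta)\He_r(z)/r!$. The derivative of this limit at $\zeta$ is
\[
\sum_{r\text{ even}}\frac{\He_r(\zeta)\He_{r-1}(\zeta)}{(r-1)!}>0 .
\]
Indeed, the term with $r=t'$ vanishes. There is at least one other term, and all others are positive because the zeros of Hermite polynomials interlace. Near $\zeta$ the function $T$ therefore decreases strictly in $d$, by $O(N^{-1/2})$ per step.

As $Q$ is integer-valued and $d_0$ is its largest minimizer, we have $Q(d_0+1)\ge Q(d_0)+1$ and $Q(d_0-1)\ge Q(d_0)$. Hence $Q+T$ is strictly larger at $d_0\pm1$ than at $d_0$. For even $N$ the same reasoning applies to $d_1\pm2$ and $d_1$. The argument of Step~1 also applies to $Q+T$: its minimizers have $z\to\zeta$, and it is strictly convex near $\zeta$. So the hypothesis of Lemma~\ref{l3} holds, which proves the theorem for even $t$.

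\emph{Step 4: odd $t$.} Now $t\ge5$, and it remains to exclude the sets with $u-\delta\ge2$. Apply Lemma~\ref{l4} with
\[
\psi=\lambda P_t,\qquad\lambda=F(K-2)/P_t(K-2).
\]
We have $P_r(K-2)=p_r(K-2r)/K$, and eventually $1/3\le h_r\le1$. Hence $\lambda=O(1/K)$, so that $0<\lambda\le1/h_t$, and
\[
R=\sum_{r\text{ even}}\frac{p_r}{h_r}\,\frac{2(t-r)}{K-2t}\ge\frac{2p_{t-1}}K .
\]

By \eqref{rec} the ratios $\kappa_r=(r+1)P_{r+1}(s)/P_r(s)$ satisfy $\kappa_0=s$ and $\kappa_r=s-r(K-r+1)/\kappa_{r-1}$. For $s\ge2\sqrt{tK}$ and $r<t$, induction shows that $\kappa_r\ge s/2$ and that $\kappa_r$ increases with $s$. In this range $F$ and $P_t$ are therefore positive, and $F/P_t$ decreases. By the choice of $\lambda$ we get
\[
F(s)\ge|\psi(s)|\qquad\text{for }2\sqrt{tK}\le|s|\le K-2 .
\]
For $|s|<2\sqrt{tK}$ both $F$ and $\psi$ are $O(K^{(t-1)/2})$ by \eqref{herm}. The same bound holds for $F$ on the free pairs of $C^*$. Every free pair has $|s|\le K-2$, and all pairs of distinct members of $U$ are free. Lemma~\ref{l4} thus gives
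\[
E(C)-E(C^*)\ge\frac{4p_{t-1}}K-O\bigl(m^2K^{(t-1)/2}\bigr).
\]
The first term has order $K^{t-2}$, and $t-2\ge(t-1)/2+1$. The right side is therefore positive for $K\ge c_tm^2$ if $c_t$ is large enough.
\end{proof}
\end{document}
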